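# How Much Can One Virtual Token Generate? Unbounded Sequences from a Fixed Random Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Petrov, Torr and Bibi showed that one virtual token can make a transformer generate any of the $V^N$ sequences of $N$ tokens. Their transformer is built by hand for each $N$ and has embedding size $N$. We show that neither feature is needed. With designed weights, embedding size one, one attention head and a linear readout suffice. Our main result concerns transformers with random, frozen weights, width $d$ and a vocabulary of size at most $cd$. With probability $1-e^{-cd}$, one such model generates every finite sequence, of every length, from a single virtual token. One token can also assign arbitrary responses to any $cd$ user inputs, none a prefix of another, however long the inputs and responses are. The number of inputs is optimal up to a logarithmic factor, and up to a constant when $V$ is a power of $d$, among models of polynomial size and bit length. For a fixed model, the number of bits in the token is within a factor $O(\log N)$ of the minimum.

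## 1 Introduction

Soft prompting adapts a frozen language model by placing learned vectors, called virtual tokens, before its input (Lester et al., 2021). One vector can exert a surprising amount of control: Kuratov et al. (2025) recover as many as 1568 tokens of text from it.

Petrov et al. (2024a) proved that transformers can have this kind of capacity. Their Theorem 1 constructs, for each vocabulary size $V$ and length $N$, a transformer in which one virtual token selects any of the $V^N$ outputs. The token has one coordinate for each output position, and the weights are chosen to read these coordinates in order. Their Theorem 2 uses $V$ coordinates to select any map from one user token to one response token. For longer responses they add virtual tokens, and for longer inputs they add layers. They regard this capacity as a property of specially designed models.

We study which of these resources are needed, through three questions.

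1. **Must the embedding size grow with the length of the output?** It need not. In the same architecture, a scalar virtual token and one attention head generate all $V^N$ sequences.

2. **Must the weights be designed for the task, or for the length?** They need not. A single Gaussian transformer with four layers and width $O(V)$ generates all finite sequences from one virtual token. At width $d$, one token also controls the responses to $\Omega(d)$ user inputs of arbitrary lengths.

3. **What does the width limit, if not the length?** It limits the number of inputs whose responses can be chosen freely. We prove a nearly matching bound for arbitrary weights.

## 2 Background

### 2.1 The model

We use the decoder of Petrov et al. (2024a), which alternates softmax attention with ReLU MLPs and has no residual connections or normalization. Write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $|\cdot|$ denotes the length of a sequence.

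The virtual token $s$ occupies position $0$. The tokens $y_1,y_2,\ldots\in[V]$ follow it and are embedded as columns $E_{y_j}$ of a matrix $E$. Thus $x^1_0=s$ and $x^1_j=E_{y_j}$. With $H$ heads, layer $\ell\in[L]$ computes

$$
A^{\ell h}_{nj}=\operatorname*{softmax}_{0\le j\le n}\ \tau\langle Q^{\ell h}x^\ell_n,K^{\ell h}x^\ell_j\rangle,\qquad
x^{\ell+1}_n=B^\ell\,\mathrm{ReLU}\Big(F^\ell\sum_{h=1}^H\sum_{j=0}^nA^{\ell h}_{nj}W^{\ell h}x^\ell_j\Big). \tag{1}
$$

Here $\tau>0$ is the inverse temperature. The logits at position $n$ are $Ux^{L+1}_n$, and decoding is greedy. A token is produced with *margin* $\gamma$ if its logit exceeds all others by at least $\gamma$.

In a *Gaussian transformer of width $d$*, the matrix $E$ is $d\times V$, the matrix $U$ is $V\times d$, and all other matrices are $d\times d$. All entries are independent $\mathcal N(0,1/d)$ variables.

Petrov et al. concatenate a one-hot position code with each embedding, and their embedding size $d_e$ excludes this code. Section 3 follows that convention. The Gaussian transformer has no position code, so it accepts every length. For each context size, it is a model of their form with zero weights on the position coordinates.

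### 2.2 Generation from one virtual token

A *table* with $m$ rows is a list $(X^1,Y^1),\dots,(X^m,Y^m)$ of pairs of nonempty token sequences, where no $X^i$ is a prefix of another input in the list. This condition keeps the rows from contradicting each other. It holds, for example, for distinct inputs of equal length. The *length* of the table is $N=\max_i(|X^i|+|Y^i|)$.

A virtual token $s$ *realizes* the table if, for every $i$, the continuation of $(s,X^i)$ begins with $Y^i$. No intermediate tokens are allowed. The *default token* of $s$ is the first token generated when there is no user input.

## 3 One scalar suffices when the weights are designed

A decoder sees the tokens it has already generated. It can subtract their contribution from a stored number and read the leading digit of the remainder, as in arithmetic decoding (Witten et al., 1987).

**Theorem 1 (Unconditional generation from a scalar).** *For all $V\ge2$ and $N\ge1$, there is a transformer with context size $N$, one-hot positions, embedding size $d_e=1$, one attention head and one linear layer with the following property. For every $Y\in[V]^N$, it generates $Y$ from every virtual token $s$ such that*

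$$0<s-\sum_{j=1}^N(Y_j-1)V^{-j}<V^{-N}.$$

The construction is in Appendix A. Compared with Theorem 1 of Petrov et al. (2024a), it reduces the embedding size from $N$ to one and the number of heads from two to one, and it removes the ReLU layers. The token still carries $N\log_2V+O(1)$ bits in total.

The weights, however, are still designed, and the position code still grows with $N$. The next section removes both assumptions.

## 4 One token suffices for all lengths when the weights are random

**Theorem 2 (Generation capacity of one virtual token in a random transformer).** *Fix $L\ge4$ and $H\ge3$. There are $c,C>0$, depending only on $L$ and $H$, such that for $2\le V\le cd$ a Gaussian transformer of width $d$ has both properties below with probability at least $1-e^{-cd}$.*

*(a) For every $\tau>0$, every table with at most $cd$ rows and every $a_0\in[V]$, some virtual token $s\in\mathbb R^d$ realizes the table and has default token $a_0$. All these tokens are produced with margin $1$.*

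*(b) If $\tau=1/\sqrt d$ and the table has length $N$, one can take $\|s\|\le2^b$ and $s\in2^{-b}\mathbb Z^d$, where*
$$b\le C(NV\log N+\log d).$$

The weights are drawn once, before the table or its length is chosen. The embedding and unembedding matrices are frozen too.

**Corollary 3 (One model generates every finite sequence).** *On the event of Theorem 2, for every $N$ and every $Y\in[V]^N$, there is a virtual token from which the model generates $Y$ with no user input.*

*Proof.* We may assume $N\ge2$. Take $a_0=Y_1$ and the single row with input $(Y_1)$ and response $(Y_2,\dots,Y_N)$. ∎

Taking one row for each user token also gives every map $[V]\to[V]^{n_Y}$ at width $O(V)$. The corresponding construction of Petrov et al. uses designed weights and $n_Y$ virtual tokens.

The proof of Theorem 2 has three parts.

**One vector can prescribe many quantities inside the network.** When the set of active ReLU neurons is fixed, each choice of one head per layer defines a linear map. Appendix B shows that we can prescribe, exactly, $\Theta(d)$ inner products formed from the images of $s$ under these maps. We can do so while keeping the set of active neurons fixed, apart from some neurons that we reserve for later use.

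**These quantities act as the weights of a smaller model.** We make every position in the first layer attend almost entirely to $s$. The small amount of attention left for the text becomes a signal, which the large norm of $s$ amplifies. Appendix C shows that the later layers process these signals with scores and a readout of our choice.

**The smaller model can decode any table.** Its signals are distorted by the frozen attention over the text, and it has no position code. Appendix D recovers from them an increasing clock and the identity of the current token. It then encodes the text read so far as a point in the plane. The reserved neurons recognize the user input and retrieve the code of the completed response. The direction from the current point to the retrieved point identifies the next token.

## 5 The width must grow with the number of inputs

Long responses cost no width because each generated token helps to decode the next. The first response token has no such help.

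**Theorem 4 (Limit on conditional generation).** *Fix $L$ and $H$. Consider any transformer of the form (1), allowing rectangular matrices, biases, position codes and up to three layers in each MLP. Suppose its embedding size is $d_e$ and all its dimensions, including $V$, are at most $D$. Suppose $\tau$ and all entries of its weights and codes are bounded in absolute value by $2^b$, where $b\ge1$.*

*Take $m$ inputs of length at most $N$. If each of the $V^m$ choices of their first response tokens is produced, with margin $2^{-b}$, by a virtual token of norm at most $2^b$, then*
$$m\log V\le C\,d_e\log(2mNDb),$$
*where $C$ depends only on $L$ and $H$.*

The proof, in Appendix E, adapts the counting method of Bartlett et al. (1998).

With $m=V$ and $N=1$, the theorem shows that all maps $[V]\to[V]$ require $d_e=\Omega(V)$ when $D$ and $b$ are polynomial in $V$. In this regime, designed weights improve on random ones by at most a constant factor.

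With inputs of length $\lceil\log_2m\rceil$, it shows that Theorem 2(b) cannot hold for more than $O(d\log d/\log V)$ rows. Hence $\Theta(d)$ rows is the right order whenever $V\ge d^{\Omega(1)}$.

## 6 Discussion and related works

**Universality of prompting.** Wang et al. (2023), Petrov et al. (2024b), Hu et al. (2025) and Nakada et al. (2025) construct transformers that approximate broad classes of functions when prompted. Hsu and Lai (2026) obtain such a result for a random attention layer, using one virtual token for each support point of a kernel estimator. These works let the prompt grow. Theorem 2 keeps it at one token and gives exact autoregressive generation of unbounded length.

**Programming random networks.** The closest work in method is that of Liu et al. (2026), which followed experiments by Zhong and Andreas (2024). They show that a random transformer simulates any sufficiently small one if the whole input embedding matrix can be chosen. We use the same expansion over paths of heads (see also Elhage et al., 2021). In our setting the embeddings of the text are frozen, so the program must enter through one extra position. Englert and Lazić (2022) prove a related reprogramming result for random two-layer ReLU classifiers.

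**Limits from finite precision.** Meyer et al. (2025; 2026) bound the capacity of prompts by packing arguments. In particular, one token of radius $r$ and precision $\varepsilon$ reaches at most $(1+2r/\varepsilon)^d$ sequences of a given length. Corollary 3 shows that some restriction on norm or precision is needed for such a length limit, even for typical weights. For a fixed model, their bound requires $\Omega(N)$ bits to reach all sequences of length $N$, and Theorem 2(b) uses $O(N\log N)$.

**Changing attention patterns.** Petrov et al. (2024a) prove that a prefix leaves the relative attention over the text unchanged in its own layer. Our construction is consistent with this. Their expression for the scores of the next layer contains a constant multiplied by the attention that the query and the key each gave to the prefix. With several heads, these constants form a matrix. We show that the virtual token can choose this matrix, and so create an interaction between query and key.

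**Limitations.** Theorem 2 uses more layers and heads than the designed constructions, and its constants deteriorate at least exponentially with depth. It needs a vocabulary smaller than the width and a token of very large norm. We do not treat residual connections, normalization or trained weights, and we do not show that gradient descent finds the token.

Without position codes, one layer cannot realize all tables, since it gives the same logits after $(1,2,1)$ and $(2,1,1)$. Depths two and three remain open.

## 7 Conclusion

In this architecture, the generation capacity of one virtual token needs neither a large embedding nor designed weights. A scalar suffices if the weights can be chosen. If they are random, width proportional to the vocabulary suffices for all lengths at once. The width limits how many responses can be prescribed, and the precision of the token limits how long they can be.

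## References

- R. Baraniuk, M. Davenport, R. DeVore and M. Wakin (2008). A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*.
- P. Bartlett, V. Maiorov and R. Meir (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*.
- E. Candès and T. Tao (2005). Decoding by linear programming. *IEEE Transactions on Information Theory*.
- K. Davidson and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- N. Elhage et al. (2021). A mathematical framework for transformer circuits. *Transformer Circuits Thread*.
- M. Englert and R. Lazić (2022). Adversarial reprogramming revisited. arXiv:2206.03466.
- P. Goldberg and M. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
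- L. Graves (1950). Some mapping theorems. *Duke Mathematical Journal*.
- A. Hsu and R. Lai (2026). Training-free universal approximation by prompting random transformers. arXiv:2608.09558.
- J. Y.-C. Hu et al. (2025). Fundamental limits of prompt tuning transformers: universality, capacity and efficiency. *ICLR*.
- A. Kazemnejad et al. (2023). The impact of positional encoding on length generalization in transformers. *NeurIPS*.
- Y. Kuratov et al. (2025). Cramming 1568 tokens into a single vector and back again. arXiv:2502.13063.
- B. Lester, R. Al-Rfou and N. Constant (2021). The power of scale for parameter-efficient prompt tuning. *EMNLP*.
- J. Liu, A. Andoni and D. Hsu (2026). Fixed universal transformers. arXiv:2605.31423.
- M. Meyer, M. Michelessa, C. Chaux and V. Tan (2025). Memory limitations of prompt tuning in transformers. arXiv:2509.00421.
- M. Meyer, M. Michelessa, C. Chaux and V. Tan (2026). How many different outputs can a transformer generate? arXiv:2605.22223.
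- R. Nakada, W. Ji, T. Cai, J. Zou and L. Zhang (2025). A theoretical framework for prompt engineering. arXiv:2503.20561.
- A. Petrov, P. Torr and A. Bibi (2024a). When do prompting and prefix-tuning work? A theory of capabilities and limitations. *ICLR*. arXiv:2310.19698.
- A. Petrov, P. Torr and A. Bibi (2024b). Prompting a pretrained transformer can be a universal approximator. arXiv:2402.14753.
- Y. Wang, J. Chauhan, W. Wang and C.-J. Hsieh (2023). Universality and limitations of prompt tuning. arXiv:2305.18787.
- H. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*.
- I. Witten, R. Neal and J. Cleary (1987). Arithmetic coding for data compression. *Communications of the ACM*.
- Z. Zhong and J. Andreas (2024). Algorithmic capabilities of random transformers. *NeurIPS*.

## A Constructing the scalar decoder

We prove Theorem 1. Set $E_a=1-a$. Using the position code, make every query equal to $1$ and the key at position $j$ equal to $-j\log V/\tau$. Attention to position $j$ is then proportional to $V^{-j}$.

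Let the value be $(s,1)$ at position $0$ and $(E_{y_j},1-V)$ at position $j\ge1$. This is a linear function of the embedding and the position code. The output of the head at position $n$ is a positive multiple of

$$\Big(s-\sum_{j=1}^n(y_j-1)V^{-j},\ \ 1-(V-1)\sum_{j=1}^nV^{-j}\Big)=:(\rho_n,V^{-n}).$$

Let row $a$ of the linear layer be $(2c_a,-c_a^2)$, where $c_a=(a-\frac12)/V$. The largest logit belongs to the $c_a$ nearest to $V^n\rho_n$.

If $n<N$ and $y_j=Y_j$ for $j\le n$, the assumption on $s$ gives $(Y_{n+1}-1)/V<V^n\rho_n<Y_{n+1}/V$. The next token is therefore $Y_{n+1}$, and the theorem follows by induction. ∎

## B Prescribing quantities inside a random transformer

In Appendices B–E, the constants $c,C>0$ depend only on $L$ and $H$ and may change between occurrences.

In Appendices B–D, put $k=\lfloor\alpha d\rfloor$ for a small constant $\alpha$, and assume $V\le k$. Since $2\le V\le cd$ in Theorem 2, we may assume that $d$ exceeds any given constant. *With high probability* means with probability at least $1-Ce^{-cd}$.

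We use two Gaussian estimates.

**(G1)** An $n\times p$ matrix with $p\le n$ and independent $\mathcal N(0,1/d)$ entries has all singular values within $(\sqrt p+t)/\sqrt d$ of $\sqrt{n/d}$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(G2)** There is an absolute constant $c_0>0$ such that $\Pr(\|\Pi(g+w)\|<c_0)\le e^{-d}$ whenever $g\sim\mathcal N(0,I_d/d)$, $w$ is fixed and $\Pi$ is an orthogonal projection of rank $r\ge d/4$. Indeed, the maximal density times the volume of the ball is at most $(ec_0^2d/r)^{r/2}$.

### B.1 Paths and statistics

Call the first $k$ hidden neurons of layer $L-1$ *reserved*. Let $D^1,\dots,D^L$ be diagonal $0/1$ matrices that vanish on the reserved neurons.

A *path* is a sequence of at most $L$ heads. Put $P_\emptyset=I$ and, for $|\pi|=\ell-1$,

$$G_{\pi h}=F^\ell W^{\ell h}P_\pi,\qquad P_{\pi h}=B^\ell D^\ell G_{\pi h}.$$

Let $\mathcal E_\ell$ be the list of vectors $P_\pi E_a$ with $|\pi|=\ell-1$ and $a\in[V]$. For $\ell=L$, append the columns $B^{L-1}_{:,i}$ with $i\le k$.

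The vector $\Psi(s)$ consists of the following *statistics*, over all heads $h$:

- **(S1)** $\langle Q^{1h}E_a,K^{1h}s\rangle$ for $a\in[V]$;
- **(S2)** $\langle Q^{\ell h}P_\pi s,K^{\ell h}P_{\pi'}s\rangle$ for $\ell\ge2$ and $|\pi|=|\pi'|=\ell-1$;
- **(S3)** $\langle Q^{\ell h}P_\pi s,K^{\ell h}e\rangle$ for $\ell\ge2$, $|\pi|=\ell-1$ and $e\in\mathcal E_\ell$;
- **(S4)** $(G_\pi s)_i$ for $|\pi|=L-1$ and $i\le k$;
- **(S5)** $(UP_\pi s)_a$ for $|\pi|=L$ and $a\in[V]$.

There are at most $Ck$ statistics. Those in (S2) are quadratic in $s$, and there are at most $C$ of them. The others are linear.

**Lemma 5.** *For suitable constants $\alpha,\eta>0$, the following holds with high probability. All weight matrices have norm at most $3$. Moreover, the $D^\ell$ can be chosen so that every $\psi$ with $\|\psi\|\le\eta$ equals $\Psi(s)$ for some $s$ satisfying $\|s\|\le3$ and*

$$(2D^\ell_{ii}-1)\sum_{|\pi|=\ell}(G_\pi s)_i\ge\frac\eta{\sqrt d}\quad\text{for every unreserved neuron }(\ell,i). \tag{2}$$

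The rest of this appendix proves the lemma. We choose constants in the order $\sigma,\theta,\gamma,\eta,\alpha$. The estimates made before $\alpha$ is fixed hold uniformly for all sufficiently small $\alpha$.

### B.2 A reference point

Draw $s_0\sim\mathcal N(0,I_d/d)$ independently of the weights. Define, layer by layer,

$$t^\ell=\sum_h\sum_{|\pi|=\ell-1}W^{\ell h}P_\pi s_0,\qquad g^\ell=F^\ell t^\ell=\sum_{|\pi|=\ell}G_\pi s_0.$$

Set $D^\ell_{ii}=1$ exactly when neuron $(\ell,i)$ is unreserved and $g^\ell_i>0$.

Put $\mathcal Y_1=[s_0,E]$ and $\mathcal Z_\ell=[W^{\ell1}\mathcal Y_\ell,\dots,W^{\ell H}\mathcal Y_\ell]$. Form $\mathcal Y_{\ell+1}$ by applying $B^\ell$ to $D^\ell F^\ell\mathcal Z_\ell$, after appending the first $k$ coordinate vectors if $\ell=L-1$. For $\ell\le L$, the columns of $\mathcal Y_\ell$ are the vectors $P_\pi s_0$ with $|\pi|=\ell-1$ and the members of $\mathcal E_\ell$. All these matrices have at most $Ck$ columns.

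We claim that with high probability:

1. all weight matrices have norm at most $3$, and $\|s_0\|\le2$;
2. every $D^\ell$ has rank at least $d/3$;
3. the least singular values of $\mathcal Y_\ell$, $\mathcal Z_\ell$, $K^{\ell h}\mathcal Y_\ell$ and $Q^{1h}E$ are at least $c$.

The first claim follows from (G1). For the others, use induction over the layers. Each multiplication by $W$, $B$, $K$ or $Q$ applies an independent Gaussian matrix to a subspace of dimension at most $Ck$, so (G1) applies. For $\mathcal Z_\ell$, we apply it to the $H$ restricted matrices placed side by side.

It remains to treat $D^\ell F^\ell$. Negating a row $f$ of $F^\ell$ leaves $ff^\top$ unchanged and reverses the sign of $\langle f,t^\ell\rangle$. Given $\mathcal Z_\ell$, the unreserved diagonal entries of $D^\ell$ are therefore independent fair bits, independent of the matrices $ff^\top$. This proves the second claim. It also shows that, given $D^\ell$, the Gram matrix of $D^\ell F^\ell\mathcal Z_\ell$ has the law obtained from an independent Gaussian matrix with $\operatorname{rank}D^\ell$ rows. Thus (G1) applies again. The appended coordinate vectors are orthogonal to the range of $D^{L-1}$, so they preserve the lower bound.

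Since $t^\ell$ is a sum of columns of $\mathcal Z_\ell$, we also have $\|t^\ell\|\ge c$.

### B.3 Small sets of gradients are well conditioned

Extend $\Psi$ to a map $\bar\Psi$ by including every $(G_\pi s)_i$, for $1\le|\pi|\le L$ and $i\in[d]$, that is not already in (S4). Let $J$ be the Jacobian of $\bar\Psi$ at $s_0$. It has at most $Cd$ rows, and $\|J\|\le C$ under claim 1.

We show that there are constants $\sigma,\theta>0$ such that, with high probability,

$$\|J^\top\mu\|\ge\sigma\|\mu\|\quad\text{for every $\mu$ with at most $2\theta d$ nonzero entries.} \tag{3}$$

Fix $\mu$ and divide it into at most $C$ blocks:

- $\mu^1_h$ holds the coefficients of (S1) for head $h$;
- $\mu^Q_{\pi h}$ holds those of (S2) and (S3) with query path $\pi$ and head $h$;
- $\mu^G_\pi$ holds those of $G_\pi s$;
- $\mu^U_\pi$ holds those of $UP_\pi s$.

By the chain rule, $J^\top\mu=v_\emptyset$, where $v_\pi=U^\top\mu^U_\pi$ for $|\pi|=L$ and, for $|\pi|=\ell-1$,

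$$
\begin{aligned}
v'_{\pi h}&=D^\ell(B^\ell)^\top v_{\pi h}+\mu^G_{\pi h},\\
v_\pi&=\sum_h\Big[(W^{\ell h})^\top(F^\ell)^\top v'_{\pi h}+(Q^{\ell h})^\top q_{\pi h}+(K^{\ell h})^\top q'_{\pi h}\Big].
\end{aligned}
$$

For $\ell\ge2$, we have $q_{\pi h}=K^{\ell h}\mathcal Y_\ell\,\mu^Q_{\pi h}$, and $q'_{\pi h}$ is a fixed linear combination of the columns of $Q^{\ell h}\mathcal Y_\ell$. For $\ell=1$, we have $q_h=0$ and $q'_h=Q^{1h}E\mu^1_h$.

Reveal $s_0$ and $E$. Then reveal, layer by layer, the matrices $Q^{\ell h}\mathcal Y_\ell$, $K^{\ell h}\mathcal Y_\ell$, $\mathcal Z_\ell$, $F^\ell\mathcal Z_\ell$ and $\mathcal Y_{\ell+1}$. Each weight matrix $X\ne E$ is revealed only on a subspace $\mathcal V_X$ of dimension at most $Ck$, determined by earlier data, with $\mathcal V_U=\{0\}$. Conditionally, the restrictions to the subspaces $\mathcal V_X^\perp$ remain independent Gaussians. The revealed data determine the $D^\ell$, the vectors $q$ and $q'$, and whether claims 2 and 3 hold.

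Suppose $u$ and $w$ depend only on the revealed data and on matrices other than $X$. Projecting onto $\mathcal V_X^\perp$ and using (G2) gives $\|X^\top u+w\|\ge c_0\|u\|$, except with probability $e^{-d}$. For $D^\ell(B^\ell)^\top$, project instead onto $\mathcal V_{B^\ell}^\perp\cap\operatorname{range}D^\ell$. Under claim 2 this space has dimension at least $d/3-Ck\ge d/4$.

Apply these bounds to each matrix in the recursion. Except with probability $Ce^{-d}$, we obtain

$$\|v'_{\pi h}\|\ge c_0\|v_{\pi h}\|,\quad \|v_\pi\|\ge c_0^2\|v'_{\pi h}\|,\quad \|v_\pi\|\ge c_0\|q_{\pi h}\|,\quad \|v_\emptyset\|\ge c_0\|q'_h\|,$$

together with $\|v_\pi\|\ge c_0\|\mu^U_\pi\|$ for $|\pi|=L$.

The first two inequalities bound every $\|v_\pi\|$ and $\|v'_\pi\|$ by $C\|v_\emptyset\|$. The others, with claim 3, then bound the blocks $\mu^U$, $\mu^Q$ and $\mu^1$ in the same way. Finally, $\|\mu^G_\pi\|\le\|v'_\pi\|+3\|v_\pi\|$. Hence there is a constant $\sigma$ such that, for fixed $\mu$, the probability that claims 1–3 hold and $\|J^\top\mu\|<2\sigma\|\mu\|$ is at most $Ce^{-d}$.

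We finish with the usual net argument (Baraniuk et al., 2008). The unit vectors with at most $2\theta d$ nonzero entries have a $(\sigma/C)$-net of size $\exp(C\theta\log(1/\theta)d)$. For small $\theta$ this is at most $e^{d/2}$. A union bound and $\|J\|\le C$ give (3).

### B.4 Solving the linearized equations

The next step is a version of the dual certificate of Candès and Tao (2005). Let $\Sigma$ be a set of at most $\theta d$ rows of $J$, and let $r\in\mathbb R^\Sigma$. We claim that some $\delta\in\mathbb R^d$ satisfies

$$(J\delta)_\Sigma=r,\qquad\|\delta\|\le C\|r\|,\qquad\|(J\delta)_{\Sigma^c}\|_\infty\le C\|r\|/\sqrt d. \tag{4}$$

Given any $\mu$, keep its entries on $\Sigma$ and its $\lfloor\theta d\rfloor$ largest entries, in absolute value, outside $\Sigma$. The remainder has norm at most $\|\mu_{\Sigma^c}\|_1/\sqrt{\theta d}$. Applying (3) to the part kept gives

$$\langle r,\mu_\Sigma\rangle\le C\|r\|\big(\|J^\top\mu\|+\|\mu_{\Sigma^c}\|_1/\sqrt d\big).$$

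The right side is the support function of the compact convex set

$$\{J\delta+w:\ \|\delta\|\le C\|r\|,\ w_\Sigma=0,\ \|w\|_\infty\le C\|r\|/\sqrt d\}.$$

By separation, this set contains $r$ extended by zero. This is (4).

### B.5 Solving the exact equations

Call an unreserved neuron *fragile* if $|g^\ell_i|<\gamma/\sqrt d$. Given $t^\ell$ with $\|t^\ell\|\ge c$, the unreserved neurons of layer $\ell$ are fragile independently, each with probability at most $C\gamma$. Choose $\gamma$ so that, with high probability, at most $\theta d/2$ coordinates of $\bar\Psi$ belong to fragile neurons. Let $\Sigma$ consist of these coordinates and those of $\Psi$. For small $\alpha$, we have $|\Sigma|\le\theta d$.

The vector $\Psi(s_0)$ has at most $C$ blocks of the form $Y^\top Xu$. In each, $X$ is a weight matrix independent of $(Y,u)$, and $Y$ has at most $Ck$ columns. For (S1)–(S5), take $X$ to be $K^{1h}$, $Q^{\ell h}$, $Q^{\ell h}$, $F^{L-1}$ and $U$, respectively. With high probability $\|Y\|,\|u\|\le C$. By (G1), for any fixed $\eta>0$ and small enough $\alpha$, we have $\|\Psi(s_0)\|\le\eta$ with high probability.

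Now fix $\psi$ and set a target on $\Sigma$. On the coordinates of $\Psi$, the target is $\psi$. For each fragile neuron, keep the values at $s_0$, except that one path coordinate is moved by $\eta/\sqrt d$ in the direction of the sign of $g^\ell_i$. The initial residual has norm at most $3\eta$.

Following Graves (1950), let $r_j$ be the residual at $s_j$, take $\delta_j$ from (4), and put $s_{j+1}=s_j+\delta_j$. Only the coordinates (S2) are nonlinear, and they are at most $C$ quadratic forms of norm at most $C$. Therefore

$$\|r_{j+1}\|\le C\big(\|s_j-s_0\|+\|\delta_j\|\big)\|\delta_j\|.$$

For small $\eta$, induction gives $\|r_j\|\le3\eta2^{-j}$ and $\|s_j-s_0\|\le C\eta\le1$. The limit $s$ has norm at most $3$ and meets the target exactly. In particular, (2) holds for the fragile neurons.

The coordinates outside $\Sigma$ are linear, and by (4) each moves by at most $C\eta/\sqrt d$ in total. For every other unreserved neuron, the left side of (2) is thus at least $(\gamma-C\eta)/\sqrt d$. Taking $\eta$ small compared with $\gamma$ completes the proof of Lemma 5. ∎

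## C Running a program stored in the virtual token

Fix weights satisfying Lemma 5, and fix $\tau>0$. For a sequence $y_1,y_2,\dots$, define

$$\zeta_{nh}=\sum_{j=1}^n\exp\big(\tau\langle Q^{1h}E_{y_n},K^{1h}(E_{y_j}-E_{y_n})\rangle\big).$$

The virtual token has no effect on these numbers. They satisfy $\zeta_{1h}=1$, and $\zeta_{nh}\ge1$ for $n\ge1$.

### C.1 Programs

Call a path *live* if its first head is $1$ or $2$. A *program* computes a signal $\xi_{n\pi}$ for each position $n$ and live path $\pi$. At each stage, $\hat\xi_n$ denotes the vector of current signals at position $n$, preceded by a $1$.

- The initial signals are $\xi_{0h}=0$ and $\xi_{nh}=c_h(y_n)\zeta_{nh}$ for $n\ge1$ and $h=1,2$.
- In layer $\ell=2,\dots,L$, head $h$ has the scores
$$\hat\xi_n^\top\Gamma^{\ell h}\hat\xi_j+\mathbf 1[\ell=L]\sum_{i=1}^kf_{hi}\,\mathrm{ReLU}\langle\nu_i,\hat\xi_j\rangle,\qquad0\le j\le n. \tag{5}$$
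The new signal $\xi_{n,\pi h}$ is the average of the $\xi_{j\pi}$ under the softmax of these scores.
- After layer $L$, the output is $\beta\hat\xi_n\in\mathbb R^V$.

The numbers $c_h(a)>0$ and the coefficients $\Gamma,f,\nu,\beta$ are arbitrary. On a finite set of sequences, the program has *size at most* $\kappa\ge2$ if $\kappa$ bounds $d$, $\tau^{\pm1}$, the lengths, the $\zeta_{nh}$, the $c_h(a)^{\pm1}$ and the absolute values of all coefficients.

**Stability.** Signals are averages of initial signals, so they lie in $[0,\kappa^2]$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. On this range, each layer is therefore $\kappa^C$-Lipschitz in the maximum norm. Errors of size $\delta$ in the initial signals, scores or layer outputs change the final output by at most $\kappa^C\delta$.

**Lemma 6.** *For every program of size at most $\kappa$, there is a virtual token $s$ with $\|s\|\le\kappa^C$ whose logits are within $1/4$ of the program's outputs, at all positions of the given sequences. Every token within $\kappa^{-C}$ of $s$ has error at most $1/2$.*

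### C.2 Proof of Lemma 6

In this proof, $O(\cdot)$ hides a factor $\kappa^C$ that does not depend on a small parameter $\varepsilon$.

**Choosing the token.** At each path length let $\pi_0=(3,\dots,3)$. For a vector $p$ indexed by paths of that length, put

$$\mathsf Lp=\Big(p_{\pi_0},\ \big((p_{\pi_0}-p_\pi)/\varepsilon\big)_{\pi\text{ live}}\Big).$$

Set $c_h(a)=\varepsilon$ for $h\ge3$. We prescribe the statistics as follows.

| Statistic | Value |
|---|---|
| (S1) | $\langle Q^{1h}E_a,K^{1h}E_a\rangle-\tau^{-1}\log(\varepsilon c_h(a))$ |
| (S2) | $\tau^{-1}(\mathsf L^\top\Gamma^{\ell h}\mathsf L)_{\pi\pi'}$ |
| (S3) | $f_{hi}/(\tau\sqrt\varepsilon)$ if $\ell=L$, $\pi=\pi_0$ and $e=B^{L-1}_{:,i}$, and $0$ otherwise |
| (S4) | $\sqrt\varepsilon\,(\mathsf L^\top\nu_i)_\pi$ |
| (S5) | $(\beta\mathsf L)_{a\pi}$ |

The linear statistics are $O(\varepsilon^{-1})$ and the quadratic ones are $O(\varepsilon^{-2})$. Take $R=\kappa^{C_1}/\varepsilon$ for a large constant $C_1$. Dividing the linear statistics by $R$ and the quadratic ones by $R^2$ gives a vector of norm at most $\eta$.

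Apply Lemma 5 and multiply its solution by $R$. The resulting token $s$ has the prescribed statistics and norm $O(\varepsilon^{-1})$. For this token, the left side of (2) is at least $R\eta/\sqrt d\ge1/\varepsilon$.

**The form of the hidden states.** We show by induction that

$$x^{\ell+1}_n=\underbrace{\sum_{|\pi|=\ell}p_{n\pi}P_\pi s}_{x'_n}+\underbrace{\varepsilon\sum_{|\pi|=\ell}P_\pi e_{n\pi}+\sqrt\varepsilon\,z_n}_{x''_n},\qquad p_{n\pi}=1-\varepsilon\tilde\xi_{n\pi}. \tag{6}$$

Here $0\le\tilde\xi_{n\pi}\le\kappa^2$, with $\tilde\xi_{n\pi}=O(\varepsilon)$ on paths that are not live. The vectors $e_{n\pi}=O(1)$ lie in the span of the embeddings. The vector $z_n=O(1)$ vanishes for $\ell<L-1$.

Whenever (6) holds, $\mathsf Lp_n$ is within $O(\varepsilon)$ of $(1,(\tilde\xi_{n\pi})_{\pi\text{ live}})$.

In the first layer, (S1) makes the attention to the virtual token equal to

$$p_{nh}=\frac1{1+\varepsilon c_h(y_n)\zeta_{nh}}\quad(n\ge1),\qquad p_{0h}=1.$$

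Head $h$ therefore outputs $W^{1h}(p_{nh}s+\varepsilon e_{nh})$, with the stated bounds. For $h=1,2$ we have $\tilde\xi_{nh}=\xi_{nh}+O(\varepsilon)$. In later layers, $\tilde\xi_{n,\pi h}$ and $e_{n,\pi h}$ are the attention averages of $\tilde\xi_{j\pi}$ and $e_{j\pi}$. The bounds persist whatever the attention weights are.

The input to an unreserved neuron differs from $\sum_{|\pi|=\ell}(G_\pi s)_i$ by $O(1)$. For small $\varepsilon$, it is therefore active exactly when $D^\ell_{ii}=1$.

By (S4), the input to reserved neuron $i$ is $\sqrt\varepsilon\langle\nu_i,\mathsf Lp_n\rangle+O(\varepsilon)$. Thus, for $\ell=L-1$,

$$z_n=\sum_{i\le k}o_{ni}B^{L-1}_{:,i},\qquad o_{ni}=\mathrm{ReLU}\langle\nu_i,\mathsf Lp_n\rangle+O(\sqrt\varepsilon).$$

Layer $L$ averages this term and multiplies it by bounded matrices. This proves (6).

**The scores.** In a layer $\ell\ge2$, split the query and the key as in (6). By (S2) and (S3),

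$$\tau\langle Qx'_n,Kx'_j\rangle=(\mathsf Lp_n)^\top\Gamma^{\ell h}(\mathsf Lp_j),\qquad
\tau\langle Qx'_n,Kx''_j\rangle=\mathbf 1[\ell=L]\,p_{n\pi_0}\sum_if_{hi}o_{ji}.$$

The remaining term is $\tau\langle Qx''_n,Kx^\ell_j\rangle$. We have $x''_n=O(\sqrt\varepsilon)$ and $x^\ell_j-x^\ell_0=O(1)$. Up to $O(\sqrt\varepsilon)$, this term is therefore independent of $j$, and softmax ignores a common shift.

Hence the live signals $\tilde\xi$ follow the recursion (5) with score errors $O(\sqrt\varepsilon)$. By (S5), the logits are $\beta\mathsf Lp_n+O(\sqrt\varepsilon)$. Stability bounds the total error by $O(\sqrt\varepsilon)$. Taking $\varepsilon=\kappa^{-C_2}$ for a large constant $C_2$ proves the first assertion.

On a ball of radius $\kappa^C$, every layer of (1) has outputs and Lipschitz constant bounded by a fixed power of $\kappa$. This gives the second assertion. ∎

## D Constructing a program for a table

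Take a table of length $N$ with $m\le k/3-1$ rows. All statements below concern the sequences $X^iY^i$ and their prefixes. There are at most $mN+1$ prefixes, including the empty one. Choose $Z\ge N+1$ bounding all their $\zeta_{nh}$. Heads that we do not mention have zero scores.

### D.1 Recovering a clock

Causal attention is known to reveal position when the weights can be chosen (Kazemnejad et al., 2023). Here we only need a quantity that strictly increases with position.

Set $c_1(a)=1$ and write $u_n=\xi_{n1}$. Then $u_0=0$, $u_1=1$ and $1\le u_n\le Z$ for $n\ge1$. Define

$$\bar u_n(\lambda)=\frac{\sum_{j=0}^nu_je^{-\lambda u_j}}{\sum_{j=0}^ne^{-\lambda u_j}}.$$

Head 1 of layer 2 uses the scores $-\lambda u_j$ and computes $S_n=\bar u_n(\lambda)$. We claim that there are $\lambda\ge0$ and $0<g\le1$ with

$$S_n-S_{n-1}\ge g\qquad(n\ge1). \tag{7}$$

For general $\tau$, take $\lambda$ so large that every $S_n$ is below $1$. Then $S_n$ is a proper convex combination of $S_{n-1}<1$ and $u_n\ge1$. There are finitely many prefixes, so (7) holds for some $g$.

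For $\tau=1/\sqrt d$ we make an explicit choice. The exponents in $\zeta_{nh}$ are at most $162/\sqrt d$ in absolute value, so $n/1.1\le\zeta_{nh}\le1.1n$. With $\lambda=0$,

$$S_n-S_{n-1}=\frac{u_n-S_{n-1}}{n+1}\ge\frac{n/1.1-0.55n}{n+1}\ge\frac16.$$

In this case we take $\lambda=0$, $g=1/6$ and $Z=2N$.

### D.2 Recovering the current token

Put

$$\Omega=e^{\lambda+1}Z^3,\qquad M=20\Omega,\qquad\Phi=\Omega M^{2V},\qquad\chi=\frac1{ZM^{2V}}.$$

Set $c_2(a)=M^{2a}$. Then $v_n=\xi_{n2}$ lies in $[M^{2y_n},ZM^{2y_n}]$ for $n\ge1$, and $\chi v_n\le1$.

Head 2 of layer 2 uses the scores $-(\lambda+\chi v_n)u_j$. After this layer,

$$T_n=\frac{\bar u_n(\lambda)-\bar u_n(\lambda+\chi v_n)}{\chi}$$

is a linear function of the signals.

The derivative $-\bar u_n'$ is the variance of the $u_j$ under the softmax weights. For $n\ge1$ and arguments in $[\lambda,\lambda+1]$, this variance is at most $Z^2$. It is at least the product of the weights on positions $0$ and $1$, and hence at least $e^{-\lambda-1}Z^{-2}$. Also $e^{-\lambda-1}\le S_1\le S_n\le Z$.

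Let $\phi_n=(S_n,T_n)$, so that $\phi_0=0$. The mean value theorem gives, for $n\ge1$,

$$\Omega^{-1}M^{2y_n}\le\frac{T_n}{S_n}\le\Omega M^{2y_n},\qquad\phi_n\in[\Phi^{-1},\Phi]^2. \tag{8}$$

### D.3 Encoding a prefix in the plane

Let $\delta=1/(4\Phi^2)$ and $\Lambda=g^{-1}\log(1/\delta)$. Head 1 of layer 3 uses the scores $-\Lambda S_j$. After this layer,

$$r_n=\frac{\sum_{j=0}^nw_j\phi_j}{\sum_{j=0}^nw_j},\qquad w_j=e^{-\Lambda S_j},$$

is a linear function of the signals. It depends only on $y_1,\dots,y_n$, and we call it the *code* of that prefix.

Inequalities between vectors below are coordinatewise. We have $w_0=1$ and, by (7), $w_{j+1}\le\delta w_j$. The denominator thus lies in $[1,2]$, and both coordinates of $r_n$ lie in $[0,2\delta\Phi]=[0,1/(2\Phi)]$. In particular $r_{j-1}\le\phi_j/2$. The increment

$$r_j-r_{j-1}=\frac{w_j}{w_0+\dots+w_j}(\phi_j-r_{j-1})$$

therefore lies between $w_j\phi_j/4$ and $w_j\phi_j$.

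In each coordinate, the increments after position $n+1$ sum to at most $2\delta w_{n+1}\Phi=w_{n+1}/(2\Phi)$. For $n'>n\ge0$, we conclude that

$$\tfrac14w_{n+1}\phi_{n+1}\le r_{n'}-r_n\le2w_{n+1}\phi_{n+1}. \tag{9}$$

Both coordinates of this difference are at least $\Delta=e^{-\Lambda Z}/(4\Phi)$.

**A difference of codes determines the next token.** Define the linear functions

$$\mathrm{dec}_a(\rho)=-M^a\rho_1-M^{-a}\rho_2,\qquad a\in[V].$$

Let $\rho=r_{n'}-r_n$ and $y=y_{n+1}$. By (8) and (9), $\rho_2=\omega M^{2y}\rho_1$ with $1/(8\Omega)\le\omega\le8\Omega$. Hence

$$-\mathrm{dec}_a(\rho)=\rho_1M^y\big(M^{a-y}+\omega M^{y-a}\big).$$

The bracket equals $1+\omega$ for $a=y$. It is at least $M\ge2+\omega$ for $a>y$, and at least $\omega M\ge2+\omega$ for $a<y$. Consequently

$$\mathrm{dec}_{y_{n+1}}(r_{n'}-r_n)-\mathrm{dec}_a(r_{n'}-r_n)\ge\Delta\qquad(a\ne y_{n+1}). \tag{10}$$

**Distinct prefixes have separated codes.** If one prefix extends the other, their codes are at distance at least $\Delta$. Otherwise they first differ at some position $n+1$, with tokens $a\ne a'$. Subtract their common code $r_n$ from both. By (10), the function $\mathrm{dec}_a-\mathrm{dec}_{a'}$ is at least $\Delta$ on one difference and at most $-\Delta$ on the other. Its norm is at most $2M^V$, so the codes are at distance at least $\Delta/M^V$.

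For a uniform unit vector $z\in\mathbb R^2$ and a fixed unit vector $e$, we have $\Pr(|\langle z,e\rangle|<t)\le t$. A union bound over pairs of prefixes gives a $z$ for which the projections $\langle z,r\rangle$ of the codes differ pairwise by at least

$$\Delta'=\frac{\Delta}{M^V(mN+1)^2}.$$

### D.4 Retrieving the response

The remaining heads have a large parameter $\Theta$. We first describe their limits as $\Theta\to\infty$.

By (7), a head with scores $\Theta S_j$ attends to the current position and copies all its signals. Use such a head as head 2 of layer 3, and as head 1 of every later layer. Both $S_n$ and $r_n$ are then available after each of the layers $3,\dots,L$.

The function $\mathrm{ReLU}(t+1)-2\,\mathrm{ReLU}(t)+\mathrm{ReLU}(t-1)$ equals $1$ at $t=0$ and vanishes for $|t|\ge1$. Apply it to $t=\langle z,r_j-r^*\rangle/\Delta'$, where $r^*$ is the code of a chosen prefix. The result indicates exactly whether $(y_1,\dots,y_j)$ is that prefix. With $3(m+1)\le k$ neurons in (5), we obtain indicators for the empty prefix and for $X^1,\dots,X^m$.

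Let $r^i=(r^i_1,r^i_2)$ be the code of the complete sequence $X^iY^i$, and let $S^i$ be the clock at the end of $X^i$. For $t=1,2$ put

$$p^i_t=r^i_t/S^i\in[\Delta/Z,\,1/2].$$

Using the indicators, give head $t+1$ of layer $L$ the following scores:

- $\Theta$ at position $0$;
- $\Theta+\log\big(p^i_t/(1-p^i_t)\big)$ at a position whose prefix is $X^i$;
- $0$ at all other positions.

The only input of the table that is a prefix of $X^iY^i$ is $X^i$. At every position $n\ge|X^i|$ of this sequence, the head therefore puts weight $p^i_t$ on position $|X^i|$ and the rest on position $0$. Its average of the clock is $p^i_tS^i=r^i_t$.

After layer $L$, heads 2 and 3 thus supply $r^i$, and head 1 supplies $r_n$. Define output $a$ to be the affine function of the signals

$$\frac6\Delta\,\mathrm{dec}_a(r^i-r_n)+3\cdot\mathbf 1[a=a_0].$$

By (10), each response token is produced with margin $3$. At position $0$ all signals vanish, so $a_0$ is produced with margin $3$.

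### D.5 Completing the proof of Theorem 2

Let $\kappa_0$ bound $1/g$ and the size of the program with $\Theta=1$. For $\Theta\ge1$, the size is at most $(\kappa_0\Theta)^C$. On the exact signals, each head described by a limit differs from that limit by at most $\kappa_0^Ce^{-\Theta/\kappa_0}$. By stability, the output error is at most

$$(\kappa_0\Theta)^Ce^{-\Theta/\kappa_0}.$$

This is at most $1/4$ when $\Theta$ is a large enough fixed power of $\kappa_0$.

Apply Lemma 6 to this program, and round the token to a dyadic grid of mesh $\kappa_0^{-C}$. Every logit is within $3/4$ of its ideal value, so all required margins are at least $3-3/2>1$. By induction along each response, greedy decoding realizes the table. This proves part (a), after decreasing $c$ to absorb the constant in the probability bound.

For $\tau=1/\sqrt d$, the choices in D.1 give $\log\Omega=O(\log N)$. It follows that $\log\Phi$ and $\Lambda$ are $O(V\log N)$, and that $\log(1/\Delta)=O(NV\log N)$. Since $m\le d$, we may take

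$$\log\kappa_0=O(NV\log N+\log d).$$

The norm of the token and the inverse mesh are at most $\kappa_0^C$. This proves part (b). ∎

## E Counting the maps that one token can select

We prove Theorem 4. We use Warren's (1968) bound in the following form: $p$ polynomials of degree at most $q\ge1$ in $d_e$ real variables have at most $(8eqp)^{d_e}$ sign patterns in $\{-,0,+\}^p$ (see Goldberg and Jerrum, 1995).

**Replacing softmax.** For tokens of norm at most $2^b$, all activations are bounded by $(2^bND)^C$. On this range the Lipschitz constants of the layers have a bound of the same form. We replace softmax by a piecewise polynomial computation, with parameter $t=\lceil C(b+\log(2ND))\rceil$.

For scores $\sigma_0,\dots,\sigma_n$, write softmax weight $j$ as $1/\sum_i\exp(\sigma_i-\sigma_j)$. Clip each difference to $[-t,t]$. Replace the exponential by a Taylor polynomial of degree $O(t)$, with error at most $e^{-t}$ on that interval. The resulting sum lies in $[1/2,\,2(N+1)e^t]$. Split this range into $O(t)$ dyadic intervals. On each, a Taylor polynomial of degree $O(t)$ about the midpoint approximates the reciprocal within $e^{-t}$.

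If some difference exceeds $t$, both the true and the approximate weight are $O(e^{-t})$. Otherwise the two denominators differ by $O(Ne^{-t})$. The error in every weight is therefore $O(Ne^{-t})$, for all scores. If the constant in $t$ is large enough, every logit changes by less than $2^{-b-1}$. The modified model thus still produces all $V^m$ assignments.

**Counting.** On the $m$ inputs, the modified model is a circuit in $s$ with depth at most $C$ and at most $(2mND)^C$ gates. Each gate is an affine map, a product of two values, or a univariate piecewise polynomial with $O(t)$ pieces and degree $O(t)$.

Partition $\mathbb R^{d_e}$ one level of the circuit at a time. On each current part, the values computed so far are polynomials in $s$ of degree at most $t^C$. Compare the inputs of the next level with their breakpoints. By Warren's bound, this splits each part into at most $(2mNDt)^{Cd_e}$ parts. At the end, refine once more by the signs of all pairwise differences of logits.

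There are at most $(2mNDt)^{Cd_e}$ final parts, and the assignment is constant on each. Hence $V^m\le(2mNDt)^{Cd_e}$. Taking logarithms proves the theorem. ∎
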